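\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{Disaggregation of Long Memory Processes\\ on the $\beta$-Mixing Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the spectral density of a strictly stationary $\beta$-mixing (absolutely regular) sequence with finite variance is quasi lower semicontinuous for the logarithmic capacity. The same holds for every mixture of such densities. No mixing rate and no further moment is assumed. The converse holds for densities which dominate that of some nonzero Gaussian $\beta$-mixing sequence, in particular for densities bounded away from zero. Such a density belongs to a $\beta$-mixing sequence if and only if it is a mixture of densities of Gaussian $\beta$-mixing sequences. As an application, we find the exact size of the gaps at which ``hard'' long memory densities built on symmetric Cantor sets cease to be compatible with $\beta$-mixing.

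\noindent Keywords: Aggregation; disaggregation; long memory; absolute regularity; logarithmic capacity.
\end{abstract}

\section{Introduction}

A stationary process with covariance $\gamma$ has short memory (SM) when $\sum_k|\gamma(k)|<\infty$, and long memory (LM) otherwise. Since Granger \cite{Granger}, a standard explanation of LM is that the observed process adds up many independent units, each of which forgets its past. We ask which covariances this explanation can account for.

Throughout, a \emph{process} is a real, centered, strictly stationary sequence $(X_t)_{t\in\mathbb Z}$ with finite variance. We view $I=(-\pi,\pi]$ as a circle and write $\int f$ for $\frac1{2\pi}\int_I f(\lambda)\,d\lambda$. A spectral density is an even, nonnegative, integrable function $f$, defined almost everywhere, and $\gamma(k)=\int e^{ik\lambda}f$.

To aggregate, one draws independent parameters $y_1,y_2,\dots$ from a probability $\mu$, and then independent elementary processes $Z^i$ whose laws are determined by the $y_i$. Let $g(\cdot,y_i)$ be the spectral density of $Z^i$. If the mixture
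\[
f(\lambda)=\int g(\lambda,y)\,d\mu(y)
\]
is integrable, then $N^{-1/2}\sum_{i\le N}Z^i$ converges in law to the Gaussian process with spectral density $f$. For a class $\mathbb G$ of spectral densities, $\M(\mathbb G)$ denotes the set of integrable mixtures of its elements. The disaggregation problem on $\mathbb G$ is to describe $\M(\mathbb G)$. See \cite{DF} for this setting, \cite{CLP} for autoregressive units and \cite{Fermin} for the aggregation of weakly dependent ones.

Dacunha-Castelle and Ferm\'{\i}n \cite{DF} disaggregate a large family of LM densities into $\mathcal C^\infty$ ones. They also observe that a mixture of SM densities is lower semicontinuous (l.s.c.). The indicator of a nowhere dense perfect set of positive measure is therefore not such a mixture, a situation which they call ``hard'' long memory. This obstruction comes from defining memory through covariances. It leaves open whether hard LM can be produced by units which forget their past in the sense of probability.

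We take forgetting to mean absolute regularity. Write $X_{\le0}=(X_t)_{t\le0}$, and similarly for other half-lines. Let $\beta(n)$ be the total variation distance, $\sup_A|\nu(A)-\nu'(A)|$, between the law of $(X_{\le0},X_{\ge n})$ and the product of its marginals. The process is \emph{$\beta$-mixing} if $\beta(n)\to0$; see \cite{Bradley}. It then has a spectral density. Let $\B$ be the class of these densities, and $\B_G$ the subclass coming from nonzero Gaussian processes.

The Gaussian class is known. Let $H$ be the space of real $v\in L^2(I)$ with
\[
\|v\|_H^2=\sum_{k\ge1}k\,|\hat v(k)|^2<\infty .
\]
By the theorem of Ibragimov and Solev \cite[Chapter IV]{IR}, $\B_G$ consists of the spectral densities $|P|^2e^{u}$, where $P=P(e^{i\lambda})$ is a nonzero polynomial and $u\in H$.

The class $\B$ is much larger, since functions of Markov chains can have LM. The only general restriction on its nonzero elements that we have found in the literature is $\int\log f>-\infty$. The usual covariance inequalities give continuity of $f$, but only under assumptions on rates and moments. To our knowledge, it was not known whether every density lying between two positive constants belongs to $\B$.

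We show that there is a universal restriction. It is the condition of \cite{DF} with sets of small logarithmic capacity disregarded, called quasi lower semicontinuity (q.l.s.c.). We prove
\[
\M(\B_G)\ \subset\ \B\ \subset\ \M(\B)\ \subset\ \{f:\ f\text{ is q.l.s.c.}\}.
\]
Moreover, the four classes coincide among the densities which satisfy
\begin{equation}\label{dom}
f\ \ge\ |P|^2e^{u}\quad\text{for some polynomial }P\ne0\text{ and some }u\in H .
\end{equation}
Condition \eqref{dom} limits only how small $f$ can be. It holds whenever $f$ is bounded away from zero, whatever its poles, jumps or oscillations. Under \eqref{dom}, the covariances gained by dropping Gaussianity are thus exactly those gained by aggregation. We prove that \eqref{dom} is necessary for $f\in\M(\B_G)$. We do not decide whether it is necessary for a nonzero $f\in\B$.

Section 2 proves the last inclusion, which is the main point. A pathwise inequality for Toeplitz forms replaces the missing mixing rate. A second copy of the process, drawn conditionally on a noisy observation, replaces the missing moments. The idea that absolute regularity survives conditioning on noisy observations comes from filtering theory \cite{vH,TvH}; we prove the version that we need. Section 3 gives the converse. It sums independent processes driven by rare large values, a familiar device in counterexamples on mixing \cite{Herrndorf}. Section 4 shows that some hard LM is compatible with $\beta$-mixing and some is not, and finds the threshold for symmetric Cantor sets.

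\section{Necessary Condition for Disaggregation in $\beta$-Mixing Processes}

We recall some standard facts; see \cite{EKMR} and \cite[Section 2.1]{FOT}. By Douglas' formula, $\|v\|_H^2$ is a constant multiple of
\[
\iint\frac{|v(x)-v(y)|^2}{|e^{ix}-e^{iy}|^2}\,dx\,dy .
\]
So $H$ contains the Lipschitz functions, and it is stable under maxima, minima, Lipschitz maps and products of bounded elements. Also, $e^v$ is integrable for $v\in H$.

The capacity of an open set $U\subset I$ is
\[
\operatorname{cap}U=\inf\{\|v\|_H^2+\|v\|_2^2:\ v\in H,\ v\ge1\text{ a.e. on }U\}.
\]
It is countably subadditive, and an arc of length $\ell\le1/2$ has capacity of order $1/\log(1/\ell)$. Every $v\in H$ has a quasi-continuous version: its restriction to the complement of a suitable open set of arbitrarily small capacity is finite and continuous.

\begin{definition}
A function $f\ge0$ is q.l.s.c. if it equals a.e. a function $\tilde f:I\to[0,\infty]$ with the following property. For each $\varepsilon>0$ there is an open set $U$ with $\operatorname{cap}U<\varepsilon$ such that the restriction of $\tilde f$ to $I\setminus U$ is l.s.c.
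\end{definition}

Let $\Psi$ be the set of even trigonometric polynomials $\psi=\sum_k\psi_ke^{ik\lambda}$ with $\psi\ge0$ and $\psi_0=1$. Put
\[
\En(\psi)=\Big(\sum_{k\ge1}\frac{\psi_k^2}{k}\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Big|\int\psi v-\int v\Big|\le2\,\|v\|_H\,\En(\psi),\qquad v\in H .
\end{equation}
The equivalence of (a) and (b) below is classical for Sobolev spaces \cite{DalMaso}.

\begin{lemma}\label{crit}
For a measurable $f:I\to[0,\infty)$, the following are equivalent.
\begin{itemize}
\item[(a)] $f$ is q.l.s.c.
\item[(b)] $f$ is a.e. the increasing limit of bounded nonnegative functions $v_n\in H$.
\end{itemize}
If $f$ is even, the $v_n$ can be taken even. If $f$ is a spectral density, these properties are also equivalent to
\begin{itemize}
\item[(c)] $\liminf_j\int\psi^jf\ge\int f$ for every sequence $\psi^j\in\Psi$ with $\En(\psi^j)\to0$.
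\end{itemize}
\end{lemma}

\begin{proof}
Assume (b). The quasi-continuous versions of all the $v_n$ are continuous on the complement of a single open set of small capacity. Their supremum is l.s.c. there, which gives (a).

Assume (a). Take $U_j$ as in the definition, with $\operatorname{cap}U_j<2^{-j}$. Take $e_j\in H$ with $0\le e_j\le1$, $e_j=1$ a.e. on $U_j$ and $\int e_j^2<2^{-j}$. The function equal to $\tilde f$ off $U_j$ and to $+\infty$ on $U_j$ is l.s.c. on $I$. So it is the supremum of nonnegative Lipschitz functions $\phi_{j,n}$. The functions $(1-e_j)\phi_{j,n}$ belong to $H$, and their supremum over $n$ is $(1-e_j)f$ a.e. Since $e_j\to0$ a.e., finite maxima of these functions give (b). If $f$ is even, replace $v_n$ by its even part.

Now let $f$ be a spectral density. Then (b) implies (c) by \eqref{cs}. Assume (c) and fix $\varepsilon>0$. There is $A<\infty$ such that
\[
\int\psi f+2A\,\En(\psi)\ge\int f-\varepsilon\qquad\text{for all }\psi\in\Psi .
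\]
Otherwise, counterexamples $\psi^j$ for $A=j$ would have $\En(\psi^j)\to0$ and contradict (c).

The left side is the maximum of $\int\psi(f-w)$ over the even $w\in H$ with $\int w=0$ and $\|w\|_H\le A$. These $w$ form a weakly compact convex set. The integral is affine in each of $\psi$ and $w$, and weakly continuous in $w$. By the minimax theorem, a single $w$ satisfies $\int\psi(f-w)\ge\int f-\varepsilon$ for all $\psi\in\Psi$. Taking for $\psi$ the even parts of translated Fej\'er kernels, we get $f-w\ge\int f-\varepsilon$ a.e.

Thus $w_\varepsilon=w+\int f-\varepsilon$ is a minorant of $f$ in $H$ with $\int(f-w_\varepsilon)=\varepsilon$. The functions $v_n=\min(n,\max(0,w_1,w_{1/2},\dots,w_{1/n}))$ give (b).
\end{proof}

We first verify (c) under a moment condition.

\begin{definition}
A family $(Y_t)$ of random variables, or its law, is $M$-tame if
\[
\Big\|\sum_tc_tY_t\Big\|_{L^4}\le M\Big(\sum_tc_t^2\Big)^{1/2}
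\]
for all finitely supported real $(c_t)$.
\end{definition}

An $M$-tame process has a spectral density bounded by $M^2$.

\begin{lemma}\label{cuts}
Let $Y$ be an $M$-tame process with spectral density $g$. Suppose that for every $\delta>0$ there are $n\ge1$ and $M$-tame laws $\nu_-,\nu_+$ such that the singular part of the law of $(Y_{\le0},Y_{\ge n})$ with respect to $\nu_-\otimes\nu_+$ has mass at most $\delta$. Then $g$ is q.l.s.c.
\end{lemma}

\begin{proof}
Let $\psi\in\Psi$ and $h_k=\psi_k/k$ for $k\ge1$, so that $\sum_kkh_k^2=\En(\psi)^2$. Think of an integer $c$ as a cut between the times $c$ and $c+1$, and put
\begin{gather*}
\Theta_c=\sum_{s\le c<t}h_{t-s}Y_sY_t,\\
\Theta_c^+=\max_{b>c}\Big|\sum_{s\le c<t\le b}h_{t-s}Y_sY_t\Big|,\qquad
\Theta_c^-=\max_{a<c}\Big|\sum_{a<s\le c<t}h_{t-s}Y_sY_t\Big| .
\end{gather*}
All these sums are finite. Exactly $k$ pairs at distance $k$ cross a given cut, so
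\begin{equation}\label{mean}
\int\psi g-\int g=2\,\E\Theta_0 .
\end{equation}

\emph{Step 1: $\Theta_0^\pm\to0$ in probability as $\En(\psi)\to0$.}
The hypothesis is invariant under time reversal, so it is enough to treat $\Theta_0^+$. Fix $\delta$, and the corresponding $n,\nu_-,\nu_+$. Put $\xi_t=Y_t\sum_{s\le0}h_{t-s}Y_s$. Then
\[
\Theta_0^+\le\sum_{0<t<n}|\xi_t|+\max_{b\ge n}|\xi_n+\dots+\xi_b| .
\]
The first sum has expectation at most $nM^2\En(\psi)$.

Work now under $\nu_-\otimes\nu_+$. For a finite array $(a_{st})_{s\le0,\,t\ge n}$, conditioning on $Y_{\le0}$ and then using Minkowski's inequality gives
\[
\E\Big(\sum_{s,t}a_{st}Y_sY_t\Big)^4
\le M^4\,\E\Big(\sum_t\Big(\sum_sa_{st}Y_s\Big)^2\Big)^2
\le M^8\Big(\sum_{s,t}a_{st}^2\Big)^2 .
\]
So $\E(\xi_i+\dots+\xi_j)^4\le(u_i+\dots+u_j)^2$ for $n\le i\le j$, where $u_t=M^4\sum_{k\ge t}h_k^2$. By \cite[Theorem 12.2]{Billingsley}, these bounds imply, with an absolute constant $C$,
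\[
(\nu_-\otimes\nu_+)\Big(\max_{b\ge n}|\xi_n+\dots+\xi_b|\ge x\Big)
\le\frac{C}{x^4}\Big(\sum_{t\ge1}u_t\Big)^2=\frac{CM^8\En(\psi)^4}{x^4}.
\]
The maximum therefore tends to $0$ in measure for every finite measure that is absolutely continuous with respect to $\nu_-\otimes\nu_+$. Under the law of $Y$ we get $\limsup\Prob(\Theta_0^+>x)\le\delta$ for all $x>0$, and $\delta$ is arbitrary.

\emph{Step 2: a pathwise lower bound.}
Fix $x>0$, and call the cut $c$ good if $\Theta_c^+\le x$ and $\Theta_c^-\le x$. Let $a<b$ be consecutive good cuts and $J=\{a+1,\dots,b\}$. For $c\in J$, divide the pairs $s\le c<t$ into three groups.
\begin{itemize}
\item The pairs with $s\le a$ and $c<t\le b$. Their contribution to $\Theta_c$ is a difference of two of the sums defining $\Theta_a^+$, so its modulus is at most $2x$.
\item The pairs with $s\le c$ and $t>b$. Likewise, their contribution has modulus at most $2\Theta_b^-\le2x$.
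\item The pairs with $s,t\in J$. As $c$ runs over $J$, each of them occurs $t-s$ times.
\end{itemize}
Hence
\begin{align*}
\sum_{c\in J}(\Theta_c+4x)&\ge\sum_{s,t\in J,\ s<t}\psi_{t-s}Y_sY_t\\
&=\frac12\int\psi\,\Big|\sum_{t\in J}Y_te^{it\lambda}\Big|^2-\frac12\sum_{t\in J}Y_t^2 .
\end{align*}
The right side is $0$ when $J$ is a single point. It is always at least $-\frac12\sum_{t\in J}Y_t^2$, because $\psi\ge0$.

Let $D_c$ be the event that at least one of the cuts $c-1,c$ is not good. If $J$ has more than one point, $D_c$ holds for all $c\in J$. In both cases,
\begin{equation}\label{path}
\sum_{c\in J}\Lambda_c\ge0,\qquad\text{where }\Lambda_c=\Theta_c+4x+\tfrac12Y_c^2\,1_{D_c}.
\end{equation}

\emph{Step 3: averaging.}
The sequence $(\Lambda_c)$ is stationary and integrable. Let $\Omega_0$ be the invariant event that no cut is good. Outside $\Omega_0$ there are a.s. infinitely many positive good cuts, by Poincar\'e's recurrence theorem. So \eqref{path} and the ergodic theorem give $\E[\Lambda_01_{\Omega_0^c}]\ge0$. On $\Omega_0$ the event $D_0$ holds, and
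\[
2\,\E[\Lambda_01_{\Omega_0}]\ge\sum_{k\in\mathbb Z}\psi_k\,\E[Y_0Y_k1_{\Omega_0}]\ge0,
\]
since $k\mapsto\E[Y_0Y_k1_{\Omega_0}]$ is positive definite and $\psi\ge0$. Thus $\E\Lambda_0\ge0$, and \eqref{mean} gives
\[
\int\psi g-\int g\ge-8x-M^2\,\Prob(D_0)^{1/2}.
\]
By Step 1, $\Prob(D_0)\to0$ as $\En(\psi)\to0$. Since $x$ is arbitrary, $g$ satisfies (c).
\end{proof}

A general $\beta$-mixing process is not tame, and its density may be unbounded on every arc. The next lemma extracts from it a tame process which carries almost all its variance. We shall use twice that shifting a sequence of independent standard Gaussian variables by $h\in\ell^2$ gives an equivalent law, at total variation distance at most $\|h\|_{\ell^2}$.

\begin{lemma}\label{copy}
Let $X$ be a $\beta$-mixing process with spectral density $f$. For each $\sigma>0$ there is a process satisfying the hypotheses of Lemma \ref{cuts}, with spectral density $g_\sigma\le f$, and $\int g_\sigma\to\int f$ as $\sigma\to\infty$.
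\end{lemma}

\begin{proof}
Let $\zeta$ be a sequence of independent standard Gaussian variables, independent of $X$, and let $O=X+\sigma\zeta$. Given the whole sequence $O$, draw $X'$ from the conditional law of $X$, independently of $X$. The triple $(X,X',O)$ is stationary. Put $Y=(X-X')/\sqrt2$.

\emph{Tameness and domination.}
The pair $(X',O)$ has the law of $(X,O)$, so $\zeta'=(O-X')/\sigma$ has the law of $\zeta$. Since $Y=\sigma(\zeta'-\zeta)/\sqrt2$, the process $Y$ is $2\sigma$-tame. Let $g_\sigma$ be its density. For finitely supported complex $(c_t)$,
\[
\E\Big|\sum c_tY_t\Big|^2=\E\operatorname{Var}\Big(\sum c_tX_t\,\Big|\,O\Big)\le\E\Big|\sum c_tX_t\Big|^2 .
\]
Hence $g_\sigma\le f$, and $\int(f-g_\sigma)=\E\hat X^2$, where $\hat X=\E[X_0\mid O]$.

\emph{The singular part.}
Fix $n$. Let $W=(X_{\le0},X_{\ge n})$, define $W'$ likewise from $X'$, and let $\pi$ be the law of $(W,O)$. Let $\kappa$ be the law of the same pair after two changes: the two halves of $W$ are made independent, and $O_t$ is replaced by $\sigma\zeta_t$ for $0<t<n$.

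There is a Borel set $S$, with $\Prob(W\notin S)\le\beta(n)$, on which the law of $W$ is absolutely continuous with respect to the product of its two marginals. Given $W$, the observations at times $t\le0$ and $t\ge n$ have the same law under $\pi$ and $\kappa$. Given also these observations, the remaining $n-1$ have a Lebesgue density under $\pi$ and a positive Lebesgue density under $\kappa$. So the restriction of $\pi$ to $\{W\in S\}$ has a density $r(w,o)$ with respect to $\kappa$.

Let $\pi_o,\kappa_o$ be the conditional laws of $W$ given $O=o$, and put $\bar r(o)=\int r(w,o)\,\kappa_o(dw)$. Let $\tilde\kappa$ be the law of the triple $(W,W',O)$ built from $\kappa$ by conditionally independent sampling. The true law of $(W,W',O)$, restricted to $\{W\in S,\ W'\in S\}$, then has density
\[
\pi_o(S)\,\frac{r(w,o)\,r(w',o)}{\bar r(o)}\,1_{\{\bar r(o)>0\}}
\]
with respect to $\tilde\kappa$. The discarded event has probability at most $2\beta(n)$.

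Under $\tilde\kappa$, the sampling takes place independently on the two half-lines, each using only its own observations. So the law of $(W-W')/\sqrt2$ is a product $\nu_-\otimes\nu_+$, and both factors are $2\sigma$-tame by the argument above. The singular part of the law of $(Y_{\le0},Y_{\ge n})$ with respect to this product has mass at most $2\beta(n)$, which tends to $0$.

\emph{The limit $\sigma\to\infty$.}
The law of $(X_{\le-n},X_0,X_{\ge n})$ is within $2\beta(n)$ of the product of its three marginals. Replacing $O_t$ by $\sigma\zeta_t$ for $|t|<n$ changes the law of $(X_0,O)$ by at most $\sigma^{-1}(2n\,\E X_0^2)^{1/2}$. Choose $n=n(\sigma)$ tending slowly to infinity. The law of $(X_0,O)$ is then within $\eta(\sigma)\to0$ of a product law with the same first marginal. As $X_0$ is centered, for every $A>0$,
\[
\E|\hat X|=\E[X_0\operatorname{sgn}\hat X]\le2A\,\eta(\sigma)+2\,\E\big[|X_0|1_{\{|X_0|>A\}}\big].
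\]
So $\hat X\to0$ in $L^1$. The variables $\hat X^2\le\E[X_0^2\mid O]$ are uniformly integrable, and therefore $\E\hat X^2\to0$.
\end{proof}

\begin{theorem}\label{nec}
The spectral density of every $\beta$-mixing process is q.l.s.c., and so is every $f\in\M(\B)$. In particular, each such density is a countable mixture of bounded densities whose covariances satisfy $\sum_{k\ge1}k\,\gamma(k)^2<\infty$.
\end{theorem}

\begin{proof}
Let $f\in\B$, and let $\psi^j\in\Psi$ with $\En(\psi^j)\to0$. By the three lemmas,
\[
\liminf_j\int\psi^jf\ge\liminf_j\int\psi^jg_\sigma\ge\int g_\sigma .
\]
Letting $\sigma\to\infty$ gives (c). Property (c) passes to mixtures by Fatou's lemma. For the last statement, take even $v_n$ as in (b), put $v_0=0$, and give weight $2^{-n}$ to the density $2^n(v_n-v_{n-1})$.
\end{proof}

\section{Disaggregation of LM Processes on the Gaussian $\beta$-Mixing Class}

An infinite sum of independent $\beta$-mixing processes need not be $\beta$-mixing. We first show that each term can be given a small coefficient $\beta(1)$ without changing its spectral density.

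\begin{lemma}\label{small}
Let $u\in H$ be even and let $\eta>0$. There is a $\beta$-mixing process with spectral density $e^u$ and $\beta(1)\le\eta$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Choose an even trigonometric polynomial $q>0$ with $\|u-\log q\|_H\le\delta$. To find one, approximate $u$ by a partial Fourier sum, and then approximate the exponential of this sum in $\mathcal C^1$. By the Fej\'er--Riesz theorem, $q=\varepsilon^2+|Q|^2$ with $\varepsilon>0$ and a real polynomial $Q(z)=\sum_{j\ge0}Q_jz^j$. Write $w=e^u/q$ as $|b|^2$, where $b(z)=\sum_{k\ge0}b_kz^k$ is outer, has real coefficients, and $b_0^2=\exp\int\log w$.

Take independent variables $\zeta_t,\xi_t$, $t\in\mathbb Z$. The $\zeta_t$ are standard Gaussian. Each $\xi_t$ equals $\pm p^{-1/2}$ with probability $p/2$ for each sign, and $0$ otherwise. The process
\[
X_t=\sum_{k\ge0}b_kV_{t-k},\qquad V_t=\varepsilon\zeta_t+\sum_jQ_j\xi_{t-j},
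\]
has spectral density $wq=e^u$ for every $p\in(0,1)$.

For $k\ge0$, define the sequence $\tau_k=(\tau_k(s))_{s\ge1}$ by the triangular system
\[
\sum_{s=1}^tb_{t-s}\tau_k(s)=b_{t+k},\qquad t\ge1 .
\]
Let $A_N=(b_{t-s})_{1\le s\le t\le N}$, a lower triangular matrix, and $T_N=(\tau_k(s))_{1\le s\le N,\,k\ge0}$. The $N\times N$ Toeplitz matrix of $w$ is $\Gamma_N=A_N(\mathrm{Id}+T_NT_N^\top)A_N^\top$. Hence
\[
1+\operatorname{tr}T_NT_N^\top\le\det(\mathrm{Id}+T_NT_N^\top)=b_0^{-2N}\det\Gamma_N .
\]
Since $\log w\in H$, the right side tends to $\exp\|\log w\|_H^2$, by Ibragimov's form of the strong Szeg\H{o} theorem \cite[Chapter 6]{Simon}. Writing $\|\cdot\|$ for the $\ell^2$ norm, we obtain
\[
\sum_k\|\tau_k\|^2\le e^{\delta^2}-1 .
\]

Put $x_k(s)=Q_{s+k}+\sum_{j\le k}Q_j\tau_{k-j}(s)$. These sequences do not depend on $p$, and $\sum_k\|x_k\|^2<\infty$. For $t\ge1$,
\[
X_t=\sum_{s=1}^tb_{t-s}\Big(\varepsilon\zeta_s+\sum_{j<s}Q_j\xi_{s-j}+R(s)\Big),
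\]
where
\[
R=\varepsilon\sum_{k\ge0}\zeta_{-k}\tau_k+\sum_{k\ge0}\xi_{-k}x_k .
\]
The past noise $\omega=(\zeta_{\le0},\xi_{\le0})$ determines $X_{\le0}$. It acts on $X_{\ge1}$ only by shifting the Gaussian sequence $\zeta_{\ge1}$ by $R/\varepsilon$, which is a.s. in $\ell^2$.

Let $\nu$ be the law that $X_{\ge1}$ would have with $R=0$. Given $\omega$, the law of $X_{\ge1}$ has a density $\rho(\omega,\cdot)$ with respect to $\nu$, and it is within $\min(1,\|R\|/\varepsilon)$ of $\nu$. For every integer $m$, it follows that
\begin{align*}
\beta(1)&\le2\,\E\min(1,\|R\|/\varepsilon)\\
&\le2(e^{\delta^2}-1)^{1/2}+\frac2\varepsilon\Big(\sum_{k\ge m}\|x_k\|^2\Big)^{1/2}+2mp .
\end{align*}
Choosing first $\delta$, then $m$, then $p$ makes this at most $\eta$.

Finally, let $\mathcal G_n=\sigma(\zeta_t,\xi_t:t\le-n)$. Then
\[
\beta(n+1)\le\int\E\big|\E[\rho(\omega,x)\mid\mathcal G_n]-\E\rho(\omega,x)\big|\,\nu(dx).
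\]
The integrand tends to $0$ for $\nu$-a.e. $x$, by reverse martingale convergence and the zero-one law. It is dominated by $2\,\E\rho(\omega,x)$. So $\beta(n)\to0$.
\end{proof}

\begin{theorem}\label{suf}
A spectral density $f$ belongs to $\M(\B_G)$ if and only if it is q.l.s.c. and satisfies \eqref{dom}. In that case $f\in\B$. Consequently, for a spectral density satisfying \eqref{dom},
\[
f\in\M(\B_G)\iff f\in\B\iff f\in\M(\B)\iff f\text{ is q.l.s.c.}
\]
\end{theorem}

\begin{proof}
Let $f=\int g(\cdot,y)\,d\mu(y)\in\M(\B_G)$. It is q.l.s.c. by Theorem \ref{nec}. To prove \eqref{dom}, let $x\in I$ and $j\ge1$. Denote by $C_{x,j}$ the set of $g\in L^1$ such that
\[
g(\lambda)\ge|e^{i\lambda}-e^{ix}|^{2j}e^{u(\lambda)}\quad\text{a.e. on the arc }|\lambda-x|<1/j
\]
for some $u\in H$ with $\|u\|_H+\|u\|_2\le j$. This set is convex, by convexity of the exponential. It is closed in $L^1$, because the admissible $u$ form a compact subset of $L^2$.

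For fixed $x$, the sets $C_{x,j}$ cover $\B_G$. So for some $j=j(x)$, the set $A=\{y:g(\cdot,y)\in C_{x,j}\}$ has $\mu(A)>0$. Averaging over $A$ shows that $f/\mu(A)\in C_{x,j}$. Finitely many of these arcs, with data $(x_r,j_r,u_r)$, cover $I$. Then \eqref{dom} holds with $P(z)=\prod_r(z-e^{ix_r})^{j_r}$ and $u=\min_ru_r-C$, for a large constant $C$.

Conversely, let $f$ be q.l.s.c. and satisfy \eqref{dom}. Replace $P(z)$ by a small multiple of $P(z)\overline{P(\bar z)}$, and $u(\lambda)$ by $\min(u(\lambda),u(-\lambda))$. Then \eqref{dom} still holds, $P$ has real coefficients and $u$ is even.

The function $F=f/(|P|^2e^u)$ is even and at least $1$. It is q.l.s.c., because the denominator is continuous and positive on the complement of an open set of small capacity. By Lemma \ref{crit}, there are even bounded $v_n\in H$ with $1\le v_n\uparrow F$. Put $w_0=0$ and $w_n=(1-2^{-n})v_n$. The difference $w_n-w_{n-1}$ lies in $H$ and is at least $2^{-n}$, so $u_n=u+\log(w_n-w_{n-1})\in H$. We obtain
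\[
f=\sum_{n\ge1}|P|^2e^{u_n}.
\]
Each term belongs to the cone $\B_G$, so $f\in\M(\B_G)$.

Take independent processes $X^n$ from Lemma \ref{small}, with densities $e^{u_n}$ and mixing coefficients $\beta_n$ such that $\beta_n(1)\le2^{-n}$. Let $L$ be the lag operator and $d=\deg P$. The series $X=\sum_nP(L)X^n$ converges in $L^2$ and defines a process with spectral density $f$. The total variation distance between product measures is at most the sum of the distances between their factors. Hence the coefficients of $X$ satisfy
\[
\beta(k+d)\le\sum_n\beta_n(k).
\]
This tends to $0$ by dominated convergence, since $\beta_n(k)\le2^{-n}$. So $f\in\B$. The final equivalences now follow from Theorem \ref{nec}.
\end{proof}

\noindent\textbf{Example 1.} Let $f$ be a spectral density which is continuous outside a closed null set, and such that $f\ge|P|^2$ for some polynomial $P\ne0$. Setting $f=0$ on the null set gives an l.s.c. version, so $f\in\M(\B_G)\subset\B$. This covers $|1-e^{i\lambda}|^{-2d}$ for $|d|<1/2$ and its seasonal variants. It also covers the densities with countably many singularities treated in \cite{DF}, when they are bounded away from zero.

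\begin{remark}
Adding white noise removes the hypothesis \eqref{dom}. For every spectral density $f$ and every $c>0$, we have $f+c\in\B$ if and only if $f$ is q.l.s.c.
\end{remark}

\begin{remark}
Some condition on the zeros is needed in Theorem \ref{suf}. The indicator of $(-1,1)$ is l.s.c., whereas nonzero elements of $\M(\B)$ are positive a.e. We have not proved that \eqref{dom} is the exact condition for $\B$. By Theorems \ref{nec} and \ref{suf}, this is the question whether $\B\setminus\{0\}=\M(\B_G)$.
\end{remark}

\section{Hard long memory}

We return to the perfect sets of \cite{DF}. Let $0<\ell_n\le4^{-n-1}$ for $n\ge0$. Start from $[-1,1]$. At stage $n$, remove an open gap of length $\ell_n$ from the middle of each of the $2^n$ current intervals. What remains is a symmetric, nowhere dense perfect set $K$ of length at least $3/2$.

The density $1+1_K$ has no l.s.c. version, since such a version would exceed $3/2$ on an interval, and every interval meets the complement of $K$ in positive measure. So it is never a mixture of SM densities.

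\begin{theorem}\label{cantor}
The density $1+1_K$ belongs to $\B$, or equivalently to $\M(\B)$ or to $\M(\B_G)$, if and only if
\begin{equation}\label{series}
\sum_{n\ge0}\frac{2^n}{\log(1/\ell_n)}<\infty .
\end{equation}
If the series diverges, then $1+v\notin\M(\B)$ for every nonzero spectral density $v$ which vanishes outside $K$.
\end{theorem}

\begin{proof}
Assume \eqref{series}. The union of the gaps of stage at least $N$ has capacity tending to $0$ as $N\to\infty$. Add to it small arcs around $\pm1$ and around the endpoints of the earlier gaps. On the complement, $1_K$ is locally constant. So $1+1_K$ is q.l.s.c., and Theorem \ref{suf} applies.

Now suppose that $1+v\in\M(\B)$, with $v$ as in the statement. We must prove \eqref{series}. By Theorem \ref{nec} and property (c), $v$ is q.l.s.c. Hence there is a nonzero $w\in H$, with $0\le w\le1$, which vanishes outside $K$. Let $V(x,t)$ be the Poisson extension of the periodic function $w$ to the upper half-plane. Then
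\[
\int_0^\infty\!\!\int_I|\partial_tV|^2\,dx\,dt=2\pi\|w\|_H^2 .
\]

For a gap $J$ of stage $n$ and center $x_J$, put
\[
e_J=\int_0^{2^{-n}}t\,|\partial_tV(x_J,t)|^2\,dt .
\]
For fixed $t$, the centers of the gaps whose stage satisfies $2^{-n}\ge t$ are at least $t/2$ apart. So the discs of radius $t/4$ around the points $(x_J,t)$ are disjoint. The mean value inequality for the subharmonic function $|\partial_tV|^2$ gives, summing over these gaps,
\[
\sum_J|\partial_tV(x_J,t)|^2\le\frac{C}{t^2}\int_{3t/4}^{5t/4}\!\!\int_I|\partial_tV(x,s)|^2\,dx\,ds .
\]
Multiplying by $t$ and integrating, we get $\sum_Je_J\le C'\|w\|_H^2<\infty$, where the sum is now over all gaps.

Fix a stage $n$. Since $w$ vanishes on $J$, we have $V(x_J,\ell_n^2)\le2\ell_n$. Every point of $K$ is within $2^{-n}$ of a center of stage $n$, so the average of $V(x_J,2^{-n})$ over the $2^n$ gaps of this stage is at least $\int w>0$. By the Cauchy--Schwarz inequality,
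\[
|V(x_J,2^{-n})-V(x_J,\ell_n^2)|^2\le2\log(1/\ell_n)\,e_J .
\]
For large $n$, the sum of the $e_J$ of stage $n$ is therefore at least $c\,2^n/\log(1/\ell_n)$, with $c>0$ independent of $n$. This proves \eqref{series}.
\end{proof}

\noindent\textbf{Example 2.} For $\ell_n=\exp(-3^{n+1})$ the series converges. The density $1+1_K$ has hard LM, and yet it is the density of a $\beta$-mixing process.

\medskip
\noindent\textbf{Example 3.} For $\ell_n=\exp(-2^{n+1})$ the series diverges. The density $1+1_K$ lies between $1$ and $2$, and its covariance satisfies
\[
|\gamma(k)|\le\frac1k+\sum_n2^n\min\Big(\ell_n,\frac1k\Big)=O\Big(\frac{\log k}{k}\Big).
\]
This decay is much faster than that of fractional LM. Nevertheless no $\beta$-mixing process has this covariance, and neither does any aggregation of independent $\beta$-mixing processes.

\medskip
\noindent\textbf{Example 4.} Keep $K$ as in Example 3. A theorem of Wolff \cite{Wolff} states that for every $h\in L^\infty(I)$ there is a bounded outer function $q$ such that $qh$ has vanishing mean oscillation. Apply it to $h=1_K$, and put
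\[
f(\lambda)=1+|qh|(\lambda)+|qh|(-\lambda).
\]
Then $\log f$ has vanishing mean oscillation. By the theorem of Helson and Sarason \cite{HS,Sarason}, this implies that the Gaussian process with density $f$ is strongly mixing in the sense of Rosenblatt. But $f\notin\M(\B)$, by Theorem \ref{cantor}. Thus Theorem \ref{nec} fails if $\beta$-mixing is weakened to strong mixing, and the two conditions allow different sets of covariances even when the law of the process is left free.

\end{document}
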